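# Path Integral Control with an Unknown Drift: a Minimax Optimal Multilevel Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon path integral control when the drift is an unknown bounded Lipschitz function and the data are $N$ recorded trajectories of the uncontrolled state. The value at the initial state can be estimated by averaging path weights. The formula for the optimal control $u^*$, however, contains the driving noise, which is hidden when the drift is unknown. We show that the minimax mean squared error for $u^*$ is of order $1/N$ in dimension one. It is asymptotic to $2|u^*|^2\log\log N/N$ in dimension two, and to $\frac{n-2}{2}|u^*|^2\log N/N$ in every dimension $n\ge3$. The upper bound is attained by a multilevel estimator whose levels are time windows, and it needs no smoothness that grows with the dimension. The lower bound holds, with the same constant, for experiments that choose their initial states adaptively and apply controls of bounded mean energy.

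## 1 Introduction

Path integral control covers problems in which the input enters the drift linearly, is charged quadratically, and is matched to the noise [11]. The optimal control at the current state is then a weighted average over uncontrolled trajectories. Each trajectory is weighted according to its cost, and the quantity averaged is its driving noise over a short initial window [18]. For a fixed window, Jasra, Heng, Xu and Bishop [8] compute this average by multilevel particle Markov chain Monte Carlo.

In their formulation the weights are functions of the states alone. Once the trajectories are given, the drift appears only in the test function, which recovers the noise by subtracting the drift from the increments of the state. This suggests a question: *how much is lost if the trajectories are recorded from a plant whose drift is unknown?* The question does not arise in model-free methods such as [17], where the user injects the noise and therefore knows it.

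We answer it under essentially the assumptions of [8]. For a state in $\mathbb R^n$, the minimax mean squared error (MSE) from $N$ trajectories has order $\Lambda_N/N$, where

$$
\Lambda_N=\begin{cases}1,&n=1,\\ 2\log\log N,&n=2,\\ \frac{n-2}{2}\log N,&n\ge3.\end{cases}\tag{1}
$$

For $n\ge2$, the local minimax *relative* MSE is asymptotic to $\Lambda_N/N$, whatever the costs and the horizon. Moving the initial state or applying controls of bounded mean energy does not improve the constant. The uncontrolled trajectories of path integral control are therefore an asymptotically optimal experiment.

We know of no earlier minimax result for this problem. A single window gives MSE $\mathcal O(N^{-2/3})$, the rate of covariation estimators of sensitivities [4] and of black-box central differences [12]. Estimation of the drift itself from independent paths is studied in [3]. Mou [14] estimates value gradients from an ergodic diffusion trajectory, in an integrated norm and up to the approximation error of a chosen basis.

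Our estimator is a telescoping sum, as in multilevel Monte Carlo [6]. Its closest relatives are the doubly robust estimators of Kallus and Uehara [9, 10], from which we take the pairing of Bellman residuals with marginal or occupation density ratios. Their analysis needs the product of two preliminary errors to be $o(N^{-1/2})$, which ordinary nonparametric rates do not give in high dimension. For related functionals of regression models, a smoothness condition growing with the dimension is necessary [15].

We avoid such a condition by using the smoothing of the diffusion. Backward regression, as in [13], is applied repeatedly to its own residuals at slightly earlier times. The mechanism is related to iterated projection methods for compact operators [16]. It represents the value function, implicitly, at almost the parametric rate.

Section 2 sets out the problem and Section 3 constructs the estimator. Section 4 states the upper and lower bounds. The assumptions and proofs are in the appendix.

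## 2 Nonlinear stochastic optimal control with an unknown drift

Let the state $X_t\in\mathbb R^n$ obey

$$
dX_t=f(X_t)\,dt+e(X_t)u_t\,dt+g(X_t)\,dW_t,\qquad X_0=x_0,\tag{2}
$$

where $e$ and $g$ take values in the invertible $n\times n$ matrices. For a positive definite $R$, write $|u|_R^2=u^\top Ru$. The cost is

$$
\mathbb E\Big[\phi(X_T)+\int_0^T\{\ell(X_t)+\tfrac12|u_t|_R^2\}\,dt\Big],
$$

and we impose the matching condition $a:=gg^\top=\gamma eR^{-1}e^\top$ for some $\gamma>0$. By rescaling the cost and changing the state coordinates affinely, we may take $\gamma=1$, $x_0=0$ and $a(0)=I$. Everything is known except the drift, which lies in

$$
\mathcal F=\{f:\|f\|_\infty\le B,\ \operatorname{Lip}(f)\le B\}.
$$

Let $Z$ solve (2) with $u=0$, and set

$$
D_{s,t}=\exp\Big\{-\int_s^t\ell(Z_v)\,dv\Big\},\qquad G=D_{0,T}\,e^{-\phi(Z_T)}.
$$

Define the Feynman–Kac semigroup and its kernel by

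$$
Q_tF(x)=\mathbb E[D_{0,t}F(Z_t)\mid Z_0=x]=\int q_t(x,y)F(y)\,dy.
$$

We write $P_t$ and $p_t$ for the same objects with $\ell=0$, and put

$$
p_t(y)=p_t(0,y),\qquad \mu_t(y)=\nabla_xq_t(0,y),\qquad \Gamma(y)=\int_0^{T/2}p_s(y)\,ds.
$$

The value function is $-\log\psi$, where $\psi(t,\cdot)=Q_{T-t}e^{-\phi}$. The optimal control at $(0,x_0)$ is [11, 8]

$$
u_f^*=e(0)^{-1}\theta,\qquad \theta=\xi/\psi_0,\qquad \xi=\nabla\psi(0,0),\qquad \psi_0=\psi(0,0)=\mathbb E[G].
$$

The matching condition gives $|u|_R=|e(0)u|$. Estimating $u_f^*$ in the norm $|\cdot|_R$ is thus the same as estimating $\theta$ in the Euclidean norm. The data are $N$ independent copies of $(Z_t)_{0\le t\le T}$, started at $0$. The Brownian motions are not observed.

## 3 Estimation of optimal control

### 3.1 Standard approach

The sample mean $\hat\psi$ of $G$ estimates $\psi_0$ with MSE $\mathcal O(1/N)$. For $\xi$, the window formula is $\xi=\lim_{r\to0}r^{-1}\mathbb E[G\int_0^rg(Z_s)\,dW_s]$. Replacing the hidden noise by the centred state gives

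$$
r^{-1}\widehat{\operatorname{Cov}}(Z_r,G),
$$

where $\widehat{\operatorname{Cov}}$ is the unbiased sample covariance. The bias is $\mathcal O(r)$ and the variance is $\mathcal O(1/(Nr))$, which balance at MSE $\mathcal O(N^{-2/3})$. The variance is large because a very short window is paired with the fluctuations of the whole trajectory.

### 3.2 Regression approach

We replace $G$ by functions of shorter and shorter pieces of the trajectory. Fix small constants $r,\kappa>0$, and let

$$
\eta=(\log N)^{-2},\qquad t_l=r(1+\eta)^{-l},\qquad M=\lceil1/\kappa\rceil.
$$

Let $L$ be the first level with $t_L\le N^{-1/2}$, and write $\tau=t_L$. Then $L=\mathcal O(\log^3N)$. Set aside $ML+1$ batches of $N_0=\lfloor N/\log^4N\rfloor$ trajectories each. This leaves a main sample of size $N_1=N\{1-\mathcal O(1/\log N)\}$. Let $\hat c$ be the mean of $G$ over the first batch.

Start from $Y_0=D_{r,T}e^{-\phi(Z_T)}$. For $l\ge1$ we construct a function $Y_l$ of the path on $[t_l,t_{l-1}]$ whose conditional mean

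$$
\Psi_l(y)=\mathbb E[Y_l\mid Z_{t_l}=y]
$$

is close to $\psi(t_l,y)$. Here and below, fitted functions are held fixed in such expectations. The function $\Psi_l$ is never computed.

To keep the depth of the recursion bounded, $Y_l$ is built from $Y_{k(l)}$, where

$$
L_0=\lfloor\kappa\log^3N\rfloor,\qquad d(l)=\lceil l/L_0\rceil,\qquad k(l)=(d(l)-1)L_0.
$$

Thus $t_{k(l)}\le N^\kappa t_l$ and $d(l)=\mathcal O(1)$. Put $\lambda_l=(\log N)^{3d(l)}$.

---

**Algorithm 1** Repeated regression at level $l$

**Input:** $Y_{k(l)}$, $\hat c$ and $M$ unused batches.

1. Set $U_0=Y_{k(l)}$, $s_0=t_{k(l)}$ and $s_i=t_l\{1+\eta(M-i)/M\}$ for $1\le i\le M$. Partition $\mathbb R^n$ into cubes of side $N^{-\kappa}t_l^{1/2}$.
2. For $i=1,\dots,M$:
   - On each cube, let $S_i$ equal the average of $D_{s_i,s_{i-1}}U_{i-1}$ over the trajectories of batch $i$ with $Z_{s_i}$ in that cube. If there are none, average over the whole batch.
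   - Set $U_i=D_{s_i,s_{i-1}}U_{i-1}-S_i(Z_{s_i})$.

**Output:** $Y_l$, the projection of $\sum_{i=1}^MD_{t_l,s_i}S_i(Z_{s_i})$ onto $[\hat c-\lambda_lt_l^{1/2},\ \hat c+\lambda_lt_l^{1/2}]$.

---

One regression leaves an error of the order of the cube size. Seen from a slightly earlier time, this error has been smoothed by the diffusion, so the next regression reduces it by a further factor of about $N^{-\kappa}$. After $M$ regressions the approximation error is negligible, although each has used only about $N^{n\kappa}$ cubes.

### 3.3 Multilevel approach

Set $H_l=D_{t_l,t_{l-1}}Y_{l-1}-Y_l$ and $\bar H_l(y)=\mathbb E[H_l\mid Z_{t_l}=y]$. Since $\xi=\int\mu_r\Psi_0$ and $\bar H_l=Q_{t_{l-1}-t_l}\Psi_{l-1}-\Psi_l$, the semigroup property gives

$$
\xi=\int\mu_\tau\Psi_L+\sum_{l=1}^L\int\mu_{t_l}\bar H_l.\tag{3}
$$

We estimate the first term as in Section 3.1. The small window is now harmless, because $Y_L$ has variance $\mathcal O(\tau)$.

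For the other terms a crude estimate of the drift suffices. Fix small constants $\alpha_0,\alpha>0$. On each cube $A$ of a grid of side $N^{-1/(4n)}$, use the first batch to define

$$
\tilde f=\frac{\sum_i\int_0^T\mathbb I_A(Z_t^i)\,dZ_t^i}{\sum_i\int_0^T\mathbb I_A(Z_t^i)\,dt},\qquad 0/0:=0.
$$

Choose $\hat f\in\mathcal F$ to minimize, to within $1/N$, the uniform distance to $\tilde f$ on $\{|y|^2\le\alpha_0\log N\}$. A countable dense subset makes the choice measurable.

Let $\hat p,\hat q,\hat\mu,\hat\Gamma$ be the kernels for the drift $\hat f$. With $\chi_t(y)=\mathbb I\{|y|^2\le\alpha t\log N\}$, set

$$
w_1=\chi_{t_1}\hat\mu_{t_1}/\hat p_{t_1},\qquad w_l=\chi_{t_l}\hat\mu_{t_l}/\hat\Gamma\quad(l\ge2).
$$

For $l\ge2$, $H_l$ depends on a piece of path of duration at most $3\eta t_l$. The plant is time-homogeneous, so every piece of that duration can be used. Let $H_l^{(s)}$ denote $H_l$ evaluated on the shifted path $t\mapsto Z_{t-t_l+s}$, and define

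$$
\Xi_1=w_1(Z_{t_1})H_1,\qquad \Xi_l=\int_0^{T/2}w_l(Z_s)H_l^{(s)}\,ds\quad(l\ge2).
$$

---

**Algorithm 2** Multilevel estimator of the optimal control

**Input:** $N$ uncontrolled trajectories.

1. Compute $\hat c$ and $\hat f$ from the first batch.
2. Run Algorithm 1 for $l=1,\dots,L$.
3. On the main sample, compute
$$\hat\xi=\tau^{-1}\widehat{\operatorname{Cov}}(Z_\tau,Y_L)+N_1^{-1}\sum_{i=1}^{N_1}\sum_{l=1}^L\Xi_l^i.$$

**Output:** $\hat u=e(0)^{-1}\hat\theta$, where $\hat\theta$ is the projection of $\hat\xi/\hat\psi$ onto the ball of radius $N$.

---

## 4 Theoretical results

Assumption (A1) is stated in Appendix A.1, and $\Lambda_N$ is given by (1).

**Theorem 4.1.** *Assume (A1) and let $n\ge1$. The constants $r,\alpha_0,\alpha,\kappa$ can be chosen so that, for some $C<\infty$, all sufficiently large $N$ and all $f\in\mathcal F$,*

$$
\mathbb E_f\big[|\hat u-u_f^*|_R^2\big]^{1/2}\le\frac{|u_f^*|_R\,\Lambda_N^{1/2}+C}{N^{1/2}}.
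$$

The lower bound allows more general data. An *experiment* consists of $N$ successive episodes of (2), each of length $T$. The initial states and controls may be any non-anticipating functions of the observations and of independent randomization, provided that they determine a unique law for each drift. The mean energy of the experiment is

$$
\mathcal E_N=\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\mathbb E_f\int_0^T|u_t^i|_R^2\,dt.
$$

**Theorem 4.2.** *Assume (A1). Let $\|f_0\|_\infty<B$ and $\operatorname{Lip}(f_0)<B$, let $\beta\ge1$ be an integer, and let $\epsilon>0$. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ for which $f-f_0$ is smooth, with derivatives of orders $0,\dots,\beta$ bounded by $\epsilon$.*

*If $n\ge2$, then for any experiments with $\mathcal E_N=o(\Lambda_N)$ and any estimators $\tilde u$,*

$$
\liminf_{N\to\infty}\frac N{\Lambda_N}\sup_{f\in\mathcal F_0}\mathbb E_f|\tilde u-u_f^*|_R^2\ \ge\ |u_{f_0}^*|_R^2\times\begin{cases}1,&n=2,\\ 2/(\beta+1),&n\ge3.\end{cases}
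$$

*If $n=1$ and $u_{f_0}^*\ne0$, the left side is positive for any experiments and estimators.*

With $\beta=1$ the two theorems match locally. The map $f\mapsto u_f^*$ is continuous in the uniform norm (Appendix A.7), so for $n\ge2$ they also give

$$
\inf_{\tilde u}\sup_{f\in\mathcal F}\mathbb E_f|\tilde u-u_f^*|_R^2=\frac{\Lambda_N}N\Big\{\sup_{f\in\mathcal F}|u_f^*|_R^2+o(1)\Big\}.
$$

For $n\ge3$, a relative MSE of $\epsilon^2$ therefore takes $N\sim(n-2)\epsilon^{-2}\log(1/\epsilon)$ trajectories, compared with $\mathcal O(\epsilon^{-3})$ for a single window. The case $\beta>1$ shows that no finite amount of smoothness removes the logarithms.

The source of (1) is as follows. Changing the drift at a point $y$ near $0$ moves the control in proportion to $|y|^{1-n}$, while the information about the drift there is proportional to $\Gamma(y)$. The resulting variance $\int|y|^{2-2n}\Gamma(y)^{-1}dy$ diverges slowly at the origin when $n\ge2$. The Lipschitz condition cuts it off at $|y|\approx N^{-1/4}$. For $n\ge3$ the optimal weight is $(n-2)y/|y|^2$, the James–Stein vector field, whose link with transience is due to Brown [2].

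**Remark 4.1.** These results count continuously observed trajectories. They do not bound computing time, and evaluating $w_l$ requires solving linear equations for the fitted model. The constant $C$ and the threshold on $N$ may be large in $n$ and $T$. We report no numerical experiments.

## Appendix A. Technical results

Constants $C,c>0$ may change from line to line and do not depend on $N$, $l$ or $f\in\mathcal F$. We take $N$ large, and write $x\preceq y$ for $x\le C(\log N)^Cy$. Let $\|F\|_t^2=\int|F|^2p_t$, and let $\omega_n$ be the area of the unit sphere. Put

$$
\mathsf n_t(y)=(2\pi t)^{-n/2}e^{-|y|^2/2t},\qquad \bar{\mathsf n}_t(y)=t^{-n/2}e^{-c|y|^2/t}.
$$

The exponent in $\bar{\mathsf n}_t$ may also decrease from line to line.

### A.1 Assumptions

**(A1)** The costs $\phi$ and $\ell$ are nonnegative, bounded and Lipschitz. The function $g$ is $C^2$ and bounded, with bounded first and second derivatives. The matrix $a$ is uniformly positive definite.

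Under (A1), $q$ is a classical fundamental solution. For $0<t\le T$ and $i=0,1,2$,

$$
|\nabla_x^iq_t(x,y)|\le Ct^{-i/2}\bar{\mathsf n}_t(y-x),\qquad q_t(x,y)\ge ct^{-n/2}e^{-C|y-x|^2/t},\tag{4}
$$

$$
|q_t(0,y)-\mathsf n_t(y)|+t^{1/2}|\mu_t(y)-t^{-1}y\,\mathsf n_t(y)|\le Ct^{1/4}\bar{\mathsf n}_t(y).\tag{5}
$$

The same bounds hold with $\ell=0$. The upper bounds are the parametrix estimates of [5, Chapters 1 and 9] with Hölder exponent $1/2$. In (5) we have replaced the frozen covariance $a(y)$ by $I$, using $|a(y)-I|\le C|y|$. The lower bound is Aronson's [1], which applies because $a$ is Lipschitz.

**Lemma A.1.** *Assume (A1).*

*(i) We have $|\nabla_xq_t(x,y)|^2\le Ct^{-1}\bar{\mathsf n}_t(y-x)p_t(x,y)$ and $|\nabla Q_t1|\le Ct^{1/2}$. For bounded $F$, $|\nabla Q_tF|^2\le Ct^{-1}P_tF^2$.*

*(ii) For $t<T$, we have $c\le\psi\le1$, $|\nabla\psi|\le C$ and $|\nabla\psi(t,y)-\xi|\le C(t^{1/2}+|y|)$. For $t\le T/2$, $|\nabla^2\psi|+|\partial_t\psi|\le C$.*

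*(iii) For $0<|y|\le1$,*

$$
\Gamma(y)=\begin{cases}\pi^{-1}\log(1/|y|)+\mathcal O(1),&n=2,\\[2pt] \dfrac{2|y|^{2-n}}{(n-2)\omega_n}\{1+\mathcal O(|y|^{1/2})\},&n\ge3.\end{cases}
$$

*Proof.* (i) By (4), there is a number $m=Ct^{-1}\bar{\mathsf n}_t(y-x)$ that bounds both $q_t(x,y)/t$ and the Hessian of $q_t(\cdot,y)$ on the ball of radius $t^{1/2}$ about $x$. Since $q\ge0$, Taylor's formula gives $|\nabla_xq|\le q/\varrho+\varrho m/2$ for $\varrho\le t^{1/2}$. Take $\varrho=(q/m)^{1/2}$ and use $q\le p$. The bound on $\nabla Q_tF$ follows by Cauchy–Schwarz. Applying it to $Q_t1=1-\int_0^tQ_s\ell\,ds$ gives the remaining claim.

(ii) The function $\psi(t,\cdot)$ is uniformly Lipschitz because the costs are Lipschitz and $Z$ is Lipschitz in $L^1$ in its starting point. For $t\le T/2$, (4) bounds $\nabla^2\psi$, and the backward equation then bounds $\partial_t\psi$. Apply $\|\nabla F\|_\infty^2\le C\|F\|_\infty\|\nabla^2F\|_\infty$ to $F=\psi(t,\cdot)-\psi(0,\cdot)$ to obtain the bound on $\nabla\psi-\xi$. For $t>T/2$ that bound is trivial.

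(iii) Integrate (5) in time. ∎

### A.2 Proof of Theorem 4.1

We first state four propositions, which are proved in A.3–A.6. For $l\ge1$ define

$$
\Delta_l=\Psi_l-Q_{t_{k(l)}-t_l}\Psi_{k(l)},\qquad t_l'=t_l(1+\eta-\eta/M),\qquad Y_l^*=D_{t_l,t_l'}\,\psi(t_l',Z_{t_l'}).
$$

Since $\Psi_0=\psi(r,\cdot)$,

$$
\Psi_l-\psi(t_l,\cdot)=\sum_jQ_{t_j-t_l}\Delta_j,\tag{6}
$$

where $j$ runs over the positive terms of $l,k(l),k(k(l)),\dots$. There are at most $C$ of these. Put $\delta_N=N^{-1/2+(n+1)\kappa}$.

**Proposition A.1.** *Let $(n+2)\kappa<1/4$. With probability $1-\mathcal O(N^{-10})$, for all $1\le l\le L$ we have $|Y_l|\le C$ and*

$$
\|\Delta_l\|_{t_l}\le t_l^{1/2}\delta_N,\tag{7}
$$

$$
\int\bar{\mathsf n}_{t_l}(y)\,\mathbb E\big[|Y_l-Y_l^*|^4\mid Z_{t_l}=y\big]\,dy\le Ct_l^2N^{-c}.\tag{8}
$$

Next set $\tilde\mu_1=w_1p_{t_1}$ and $\tilde\mu_l=w_l\Gamma$ for $l\ge2$, so that $\mathbb E[\Xi_l]=\int\tilde\mu_l\bar H_l$. Also let

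$$
J_t=\int_t^Ts^{-n/2}ds,\qquad \bar w_t=t^{-1/2}J_t^{-1}\bar{\mathsf n}_t.
$$

**Proposition A.2.** *There are $r,\alpha_0,\alpha,b>0$, not depending on $\kappa$, such that the following holds with probability $1-\mathcal O(N^{-10})$. For $1\le l\le L$,*

$$
\int|\tilde\mu_l-\mu_{t_l}|^2/p_{t_l}\le CN^{-2b}/t_l.\tag{9}
$$

*For $l=L$ this also holds with $\tau^{-1}y\,p_\tau(y)$ in place of $\tilde\mu_L(y)$. Moreover $\|w_1\|_{t_1}\le C$, and for $l\ge2$,*

$$
|\tilde\mu_l|\le Ct_l^{-1/2}\bar{\mathsf n}_{t_l},\qquad |w_l|\le C\bar w_{t_l}.\tag{10}
$$

Fix $\kappa$ with $(n+2)\kappa<\min\{b,1/4\}$. Let $\Omega$ be the event on which both propositions hold. The next two results are conditional on the batches and hold on $\Omega$.

**Proposition A.3.** $|\mathbb E\hat\xi-\xi|\le CN^{-1/2}$.

**Proposition A.4.** $\mathbb E[|\hat\xi-\mathbb E\hat\xi|^2]^{1/2}\le(|\xi|\Lambda_N^{1/2}+C)N_1^{-1/2}$.

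*Proof of Theorem 4.1.* By Hoeffding's inequality, $\Omega'=\Omega\cap\{|\hat\psi-\psi_0|\le N^{-1/3}\}$ has probability $1-\mathcal O(N^{-10})$. Since $|\hat\theta|\le N$, its complement contributes $\mathcal O(N^{-8})$ to the MSE. On $\Omega'$,

$$
|\hat\theta-\theta|\le(1+CN^{-1/3})\,\psi_0^{-1}\{|\hat\xi-\xi|+|\theta||\hat\psi-\psi_0|\}.
$$

Now use Propositions A.3 and A.4, together with $\mathbb E|\hat\psi-\psi_0|^2\le1/N$ and $N/N_1=1+\mathcal O(1/\log N)$. ∎

### A.3 Proof of Proposition A.1

Algorithm 1 gives $\sup|Y_l|\le\max\{1,2^M\sup|Y_{k(l)}|\}$. The depth is bounded, so $|Y_l|\le C$. By Hoeffding's inequality we may assume that $|\hat c-\psi_0|\le N^{-1/3}$.

We argue by induction on $l$. Write $t=t_l$, $k=k(l)$ and $\mathcal Q_i=Q_{s_{i-1}-s_i}$. Let $\Pi_i$ denote averaging over the cubes with respect to $p_{s_i}$. The functions $F_i(y)=\mathbb E[U_i\mid Z_{s_i}=y]$ satisfy $F_0=\Psi_k$ and $F_i=\mathcal Q_iF_{i-1}-S_i$. Their noiseless counterparts are

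$$
\bar F_0=\Psi_k,\qquad \bar S_i=\Pi_i\mathcal Q_i\bar F_{i-1},\qquad \bar F_i=\mathcal Q_i\bar F_{i-1}-\bar S_i,\qquad \bar Y=\sum_{i=1}^MD_{t,s_i}\bar S_i(Z_{s_i}).
$$

**Approximation error.** We have $|\Psi_k-\hat c|\le C\lambda_kt_k^{1/2}$ and $s_0-s_1\ge c\eta t_k$. By Lemma A.1(i), the function $\Phi=\mathcal Q_1\Psi_k$ has Lipschitz constant at most $C\lambda_k\log N$.

For $i\ge2$, $\mathcal Q_i\bar F_{i-1}$ likewise has Lipschitz constant at most $C(\eta t)^{-1/2}\|\bar F_{i-1}\|_\infty$. The cubes have side $N^{-\kappa}t^{1/2}$, so

$$
\|\bar F_i\|_\infty\preceq t^{1/2}N^{-i\kappa}\qquad(1\le i\le M).
$$

Since $\bar S_1=\Phi-\bar F_1$ and $\|\bar S_i\|_\infty\le\|\bar F_{i-1}\|_\infty$,

$$
|\bar Y-D_{t,s_1}\Phi(Z_{s_1})|\preceq t^{1/2}N^{-\kappa}.\tag{11}
$$

By telescoping,

$$
\mathbb E[\bar Y\mid Z_t=\cdot\,]=Q_{t_k-t}\Psi_k-\bar F_M,\qquad \|\bar F_M\|_\infty\preceq t^{1/2}/N.\tag{12}
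$$

**Sampling error.** Given the earlier batches, the responses in regression $i$ are i.i.d. and lie in an interval of length $m=C\lambda_kt_k^{1/2}$. On a cube of probability $\pi_A$ under $p_{s_i}$,

$$
|S_i-\Pi_i\mathcal Q_iF_{i-1}|\le Cm\,(N_0\pi_A)^{-1/2}\log N,
$$

except with probability $Ce^{-c\log^2N}$. This is trivial if $N_0\pi_A\le\log^2N$. Otherwise, apply Chernoff's bound to the number of visits and then Hoeffding's inequality.

At most $C(N^\kappa\log N)^n$ cubes meet $\{|y|\le t^{1/2}\log N\}$, and the others have total probability at most $Ce^{-c\log^2N}$. A union bound and $t_k\le N^\kappa t$ therefore give, for all regressions at all levels,

$$
\|S_i-\Pi_i\mathcal Q_iF_{i-1}\|_{s_i}\preceq t^{1/2}\delta',\qquad \delta'=N^{-1/2+(n+1)\kappa/2}.
$$

The map $\mathcal Q_i$ is a contraction from $L^2(p_{s_{i-1}})$ to $L^2(p_{s_i})$, and $\Pi_i$ is an orthogonal projection. Subtracting the two recursions thus gives

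$$
\|S_i-\bar S_i\|_{s_i}\preceq t^{1/2}\delta'.\tag{13}
$$

**The final projection.** By (6) and the induction hypothesis, $\|\Psi_k-\psi(t_k,\cdot)\|_{t_k}\le C\delta_N$. Also $\delta_N\le t^{1/2}N^{-\kappa}$, because $t\ge N^{-1/2}/2$. Hence $|\mathbb E\Phi(Z_{s_1})-\hat c|\le Ct^{1/2}$.

On $\{|Z_{s_1}|\le t^{1/2}\log N\}$, (11) and the Lipschitz bound for $\Phi$ now give

$$
|\bar Y-\hat c|\le C\lambda_kt^{1/2}\log^2N\le\lambda_lt^{1/2}.
$$

So the projection in Algorithm 1 fixes the bounded variable $\bar Y$, except with probability $Ce^{-c\log^2N}$. Projections are contractions, and (13) yields $\|Y_l-\bar Y\|_{L^2}\preceq t^{1/2}\delta'$. Together with (12), this proves (7).

**Fourth moments.** As $s_1=t_l'$, the preceding bounds show that $X=(Y_l-Y_l^*)/t^{1/2}$ satisfies $\|X\|_{L^2}\preceq N^{-\kappa}$. The projection and Lemma A.1(ii) also give

$$
\mathbb E[|X|^j\mid Z_t=y]\preceq(1+|y|t^{-1/2})^j,\qquad j=4,6.
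$$

By Cauchy–Schwarz, $\mathbb EX^4\preceq N^{-\kappa}$. If $c'$ is small, (4) gives $\bar{\mathsf n}_t\le CN^{\kappa/2}p_t$ on $\{|y|^2\le c't\log N\}$. Outside this set, use the conditional moment bound and the Gaussian tail of $\bar{\mathsf n}_t$. This proves (8). ∎

### A.4 Proof of Proposition A.2

If $\alpha_0$ is small, (4) shows that every cube of side $N^{-1/(4n)}$ meeting $\{|y|^2\le\alpha_0\log N\}$ has expected occupation time at least $N^{-1/3}$. Apply Hoeffding's inequality and the exponential martingale inequality to each such cube $A$. With the required probability, the batch mean of the occupation time is at least $N^{-1/3}/2$, and the batch mean of $\int\mathbb I_A(Z)g(Z)\,dW$ has norm $\preceq N^{-1/2}$.

On this ball we thus have $|\tilde f-f|\preceq N^{-1/(4n)}+N^{-1/6}$, and so $|\hat f-f|\le N^{-1/(8n)}$. Elsewhere $|\hat f-f|\le2B$. For any fixed $c'>0$, it follows that

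$$
|\hat f(z)-f(z)|\le CN^{-b_1}e^{c'|z|^2},\qquad b_1=\min\{1/(8n),c'\alpha_0\}.
$$

Insert this bound, with $c'$ small, in Duhamel's formula

$$
(\hat q_t-q_t)(x,y)=\int_0^t\!\!\int q_s(x,z)\,(\hat f-f)(z)\cdot\nabla_z\hat q_{t-s}(z,y)\,dz\,ds,
$$

and in its version for $\ell=0$. By (4), the time singularities are at worst $s^{-1/2}(t-s)^{-1/2}$, so

$$
|\hat p_t-p_t|+|\hat\mu_t-\mu_t|\le CN^{-b_1}\bar{\mathsf n}_t.
$$

Rescaling time in the lower bound of (4) gives

$$
\int_0^{T/2}\bar{\mathsf n}_s(y)\,ds\le C\{1+\hat\Gamma(y)\}\le Ce^{C|y|^2}\hat\Gamma(y).
$$

If $\alpha$ is small, we therefore have on the support of $\chi_t$

$$
|\Gamma/\hat\Gamma-1|+|p_t/\hat p_t-1|\le CN^{-b_1/2},\qquad \bar{\mathsf n}_t\le CN^{b_1/2}p_t.
$$

With $t=t_l$, this gives $|\tilde\mu_l-\mu_t|\le CN^{-b_1/2}t^{-1/2}\bar{\mathsf n}_t$ on that support, and hence the first bound in (10). The support contributes at most $CN^{-b_1/2}/t$ to (9). By Lemma A.1(i), its complement contributes at most $CN^{-c\alpha}/t$.

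The same split, with (5), treats $\tau^{-1}y\,p_\tau(y)$. Lemma A.1(i) for $\hat f$ gives $\|w_1\|_{t_1}^2\le2\int|\hat\mu_{t_1}|^2/\hat p_{t_1}\le C$.

Finally, let $c''\le1/4$ be at most half of the exponents in the upper bounds of (4) and (5). Choose $r\le\min\{1,T\}/4$ so small that $Cr/c''\le T/4$. Integrating the lower bound in (4) over $[Ct/c'',T/2]$ gives

$$
\hat\Gamma(y)\ge cJ_t\,e^{-c''|y|^2/t}\qquad(t\le r).\tag{14}
$$

This proves the second bound in (10). ∎

### A.5 Proof of Proposition A.3

If $k(l)=l-1$, then $\bar H_l=-\Delta_l$. Otherwise $k(l-1)=k(l)$ and $\bar H_l=Q_{t_{l-1}-t_l}\Delta_{l-1}-\Delta_l$. In both cases $\|\bar H_l\|_{t_l}\le Ct_l^{1/2}\delta_N$. By (9) and Cauchy–Schwarz,

$$
\sum_{l=1}^L\Big|\mathbb E\Xi_l-\int\mu_{t_l}\bar H_l\Big|\le CLN^{-b}\delta_N=o(N^{-1/2}).
$$

By (3), it remains to bound $\mathcal B(\Psi_L)$, where

$$
\mathcal B(F)=\tau^{-1}\operatorname{Cov}(Z_\tau,F(Z_\tau))-\int\mu_\tau F.
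$$

We split $\Psi_L$ according to (6).

**Term $\psi(\tau,\cdot)$.** Write $\psi_t=\psi(t,Z_t)$. Itô's formula gives

$$
\operatorname{Cov}(Z_\tau,\psi_\tau)=\int_0^\tau\Big\{\mathbb E[a(Z_t)\nabla\psi(t,Z_t)]+\operatorname{Cov}(f(Z_t),\psi_t)+\operatorname{Cov}(Z_t,\ell(Z_t)\psi_t)\Big\}\,dt.
$$

The two covariances are $\mathcal O(t)$, since they involve Lipschitz functions of $Z_t$. Next, $\mathbb E[a(Z_t)]=I+\mathcal O(t)$ by Itô's formula. With Lemma A.1(ii), this gives $\mathbb E[(a(Z_t)-I)\nabla\psi(t,Z_t)]=\mathcal O(t)$.

Let $\mathcal L$ be the generator of $Z$. On $[0,T/2]$, the Lipschitz continuity of the coefficients and Lemma A.1(ii) give

$$
(\partial_t+\mathcal L)\{\psi(t,\cdot+z)-\psi(t,\cdot)\}=\mathcal O(|z|).
$$

Apply Itô's formula, divide by $|z|$ and let $z\to0$ along the coordinate axes. This yields $\mathbb E\nabla\psi(t,Z_t)=\xi+\mathcal O(t)$. Since $\int\mu_\tau\psi(\tau,\cdot)=\xi$, we obtain $|\mathcal B(\psi(\tau,\cdot))|\le C\tau\le CN^{-1/2}$.

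**Terms $F=Q_{t_j-\tau}\Delta_j$.** With $m=\int Fp_\tau$,

$$
\mathcal B(F)=\int(\tau^{-1}y\,p_\tau-\mu_\tau)(F-m)-m\nabla Q_\tau1(0).
$$

We claim that $\|F-m\|_\tau\le C(\tau/t_j)^{1/2}\|\Delta_j\|_{t_j}$. This is clear if $t_j\le2\tau$. Otherwise, apply Itô's formula to $Q_{t_j-s}\Delta_j(Z_s)$ on $[0,\tau]$. The drift has $L^2$ norm at most $C\|\Delta_j\|_{t_j}$. By Lemma A.1(i), the diffusion coefficient has $L^2$ norm at most $Ct_j^{-1/2}\|\Delta_j\|_{t_j}$. The claim follows.

Now (7), Proposition A.2 and Lemma A.1(i) give $|\mathcal B(F)|\le C\delta_N(N^{-b}+\tau^{1/2})=o(N^{-1/2})$. ∎

### A.6 Proof of Proposition A.4

By (8) and Lemma A.1(ii), $\mathbb E|Y_L-\psi_0|^4\le C\tau^2$. The sample covariance is a U-statistic of order two, so $\tau^{-1}\widehat{\operatorname{Cov}}(Z_\tau,Y_L)$ has variance at most $C/N_1$. Also $\|\Xi_1\|_{L^2}\le C$, since $H_1$ is bounded. It suffices to prove that

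$$
\Big\|\sum_{l=2}^L\Xi_l\Big\|_{L^2}\le|\xi|\Lambda_N^{1/2}+C.\tag{15}
$$

**Reduction to a martingale.** Define $H_l^*$ and $\Xi_l^*$ by using $Y^*$ in place of $Y$, and let $I_l=\int_0^{T/2}|w_l(Z_s)|\,ds$. From any starting point, (4) and (10) give

$$
\mathbb EI_l\le Ct_l^{-1/2}J_{t_l}^{-1}\int_0^T(t_l+s)^{-n/2}ds\le Ct_l^{-1/2}.
$$

The Markov property then gives $\mathbb EI_l^3\le Ct_l^{-3/2}$. By Hölder's inequality, (10), and (8) at levels $l$ and $l-1$,

$$
\mathbb E|\Xi_l-\Xi_l^*|^2\le(\mathbb EI_l^3)^{1/2}\Big(\int|\tilde\mu_l(y)|\,\mathbb E[|H_l-H_l^*|^4\mid Z_{t_l}=y]\,dy\Big)^{1/2}\le CN^{-c}.
$$

As $L\preceq1$, we may replace $\Xi_l$ by $\Xi_l^*$ in (15). Itô's formula gives

$$
H_l^*=\int_{t_l'}^{t_{l-1}'}D_{t_l,t}\nabla\psi(t,Z_t)^\top g(Z_t)\,dW_t.
$$

For $t\in[t_l',t_{l-1}')$, put $h=t-t_l\le3\eta t$ and

$$
A_t(s)=\mathbb I\{h\le s\le T/2+h\}\,w_l(Z_{s-h})\,D_{s-h,s}\nabla\psi(t,Z_s)^\top g(Z_s).
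$$

These processes are bounded and adapted. The stochastic Fubini theorem and the Itô isometry give

$$
\Big\|\sum_{l=2}^L\Xi_l^*\Big\|_{L^2}=\mathcal N\Big(\int_{t_L'}^{t_1'}A_t\,dt\Big),\qquad \mathcal N(A)^2:=\mathbb E\int_0^T|A(s)|^2ds,
$$

where $|\cdot|$ is the Frobenius norm. By (4),

$$
\mathcal N(\bar w_t(Z_\cdot))\le C\nu_t,\qquad \nu_t^2:=t^{-1-n/2}/J_t.\tag{16}
$$

If $n=1$, then $\nu_t\le Ct^{-3/4}$ is integrable, and (15) follows from (10) and Minkowski's inequality.

**Explicit weights.** Let $n\ge2$. Define

$$
w_t^\circ(y)=\frac yt\,\mathsf n_t(y)\times\begin{cases}2\pi/\log(1/t),&n=2,\\ \tfrac12(n-2)\omega_n|y|^{n-2},&n\ge3,\end{cases}
\qquad
\zeta_t=\begin{cases}1/\log(1/t),&n=2,\\ t^{1/4},&n\ge3.\end{cases}
$$

Direct differentiation shows that $|w_t^\circ|+t^{1/2}|\nabla w_t^\circ|+t|\partial_tw_t^\circ|\le C\bar w_t$. Let

$$
A_t^\circ(s)=\mathbb I\{s\le T/2\}\,w_t^\circ(Z_s)\,\xi^\top g(0).
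$$

We claim that

$$
\mathcal N(A_t-A_t^\circ)\le C\nu_t(\zeta_t+\eta^{1/2}).\tag{17}
$$

This follows from (16) by four replacements.

1. *Replace $w_l$ by $w_t^\circ$.* By (5), (14) and Lemma A.1(iii), $|\hat\mu_t/\hat\Gamma-w_t^\circ|\le C\zeta_t\bar w_t$. For $|y|\ge c$ this follows from Gaussian decay alone. For $n=2$ and small $y$, use
$$\Big|\frac1{\hat\Gamma(y)}-\frac{2\pi}{\log(1/t)}\Big|\le\frac{C\{1+|\log(|y|^2/t)|\}}{\hat\Gamma(y)\log(1/t)},$$
where the logarithm in the numerator is absorbed by the factor $y\,\mathsf n_t(y)$. The cutoff $\chi$ adds an error $CN^{-c}\bar w_t$, and changing $t_l$ to $t$ adds $C\eta\bar w_t$.

2. *Replace $Z_{s-h}$ by $Z_s$.* By (4) and the bound on $\nabla w_t^\circ$,
$$\mathbb E\big[|w_t^\circ(Z_s)-w_t^\circ(Z_{s-h})|^2\mid Z_{s-h}\big]\le C\eta\,\bar w_t(Z_{s-h})^2.$$

3. *Replace $D_{s-h,s}\nabla\psi^\top g$ by $\xi^\top g(0)$.* The difference is at most $C(t^{1/2}+|Z_s|)$, and $|y|\bar w_t(y)\le Ct^{1/2}\bar w_t(y)$.

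4. *Replace the indicator.* The squared error is at most $Ch\|\bar w_t\|_\infty^2\le C\eta\nu_t^2$, because $J_t\ge ct^{1-n/2}$.

For $n\ge3$ we have $\nu_t\le C/t$. For $n=2$ we have $\nu_t\le Ct^{-1}\log(1/t)^{-1/2}$. In both cases the right side of (17) has bounded integral over $[\tau,r]$. Therefore

$$
\Big\|\sum_{l=2}^L\Xi_l^*\Big\|_{L^2}\le|\xi|\Big(\int\mathsf w^2\,\Gamma\Big)^{1/2}+C,\qquad \mathsf w(y)=\int_\tau^r|w_t^\circ(y)|\,dt.
$$

**The constant.** We use the identity

$$
\int_0^\infty t^{-1}y\,\mathsf n_t(y)\,dt=\frac{2y}{\omega_n|y|^n}.\tag{18}
$$

For $n\ge3$, it gives $\mathsf w(y)\le(n-2)/|y|$, and we also have $\mathsf w\le C\tau^{-1/2}$. By Lemma A.1(iii),

$$
\int\mathsf w^2\,\Gamma\le2(n-2)\int_{\sqrt\tau}^1\frac{d\varrho}\varrho+C\le\Lambda_N+C.
$$

For $n=2$ and $|y|\le1/2$, put $m=\log(1/|y|^2)$. When $t\le|y|$,

$$
\frac1{\log(1/t)}\le\frac1m+\frac{2\log_+(t/|y|^2)}{m^2}.
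$$

The range $t>|y|$ contributes at most $C$ to $\mathsf w(y)$. Hence

$$
\mathsf w(y)\le\frac{1+C/\log(1/|y|)}{|y|\log(1/|y|)}.
$$

Moreover $\mathsf w\le C\tau^{-1/2}/\log(1/\tau)$ everywhere, and $\mathsf w\le C$ for $|y|\ge1/2$. By Lemma A.1(iii),

$$
\int\mathsf w^2\,\Gamma\le2\int_{\sqrt\tau}^{1/2}\frac{d\varrho}{\varrho\log(1/\varrho)}+C\le\Lambda_N+C.
$$

This proves (15). ∎

### A.7 Proof of Theorem 4.2

Write $\theta(f)$ and $\psi_f$ to show the dependence on the drift. We may assume that $\theta(f_0)\ne0$.

**Derivative of the control.** If $f$ and $f+h$ belong to $\mathcal F$, Itô's formula gives

$$
(\psi_{f+h}-\psi_f)(t,\cdot)=\int_t^TQ_{s-t}[h\cdot\nabla\psi_{f+h}(s,\cdot)]\,ds.
$$

By Lemma A.1, this difference and its gradient are $\mathcal O(\|h\|_\infty)$. Substituting this bound back into the identity gives

$$
\theta(f+h)-\theta(f)=\int K_f(y)h(y)\,dy+\mathcal O(\|h\|_\infty^2),
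$$

where

$$
K_f(y)=\int_0^T\psi_0^{-1}\{\mu_t(y)-\theta(f)q_t(0,y)\}\nabla\psi_f(t,y)^\top dt.
$$

By (4), (5) and Lemma A.1(ii), the last integrand equals

$$
t^{-1}\mathsf n_t(y)\,y\,\theta(f)^\top+\mathcal O\big(t^{-1/4}\bar{\mathsf n}_t(y)\big).\tag{19}
$$

If $n=1$, the remainder in (19) integrates to a continuous function of $y$, by dominated convergence. Thus $K_{f_0}$ has a jump of size $2\theta(f_0)$ at $0$, and some smooth compactly supported $h$ satisfies $\int K_{f_0}h\ne0$. The drifts $f_0$ and $f_0+N^{-1/2}h$ have controls at distance at least $cN^{-1/2}$. By Girsanov's theorem, the relative entropy of their laws is bounded in any experiment. Le Cam's two-point bound proves the claim.

From now on let $n\ge2$. Then (18) and (19) give

$$
K_f(y)=\frac{2\,y\,\theta(f)^\top}{\omega_n|y|^n}+\mathcal O(|y|^{3/2-n}),\qquad 0<|y|\le1.\tag{20}
$$

**A parametric family.** Let $\rho=N^{-1/(2\beta+2)}\log N$ and $\sigma(y)=(|y|^2+\rho^2)^{1/2}$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\{|y|\le1/8\}$ and $0$ on $\{|y|\ge1/4\}$. Define

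$$
V=\chi\log\log(1/\sigma)\quad(n=2),\qquad V=(n-2)\,\chi\log(1/\sigma)\quad(n\ge3).
$$

Then $0\le V\le V(0)$, $|\nabla V|\le C/|y|$, and $|\nabla^jV|\le C\rho^{-j}$ for $1\le j\le\beta+1$. With $\vartheta=\theta(f_0)/|\theta(f_0)|$, consider

$$
f_z=f_0-(z\cdot\nabla V)\,\vartheta,\qquad z\in[-N^{-1/2},N^{-1/2}]^n.
$$

Since $N^{-1/2}\rho^{-1-\beta}\to0$, these drifts lie in $\mathcal F_0$ for large $N$, and $\theta(f_z)\to\theta(f_0)$ uniformly in $z$. By (20) and integration along rays,

$$
\operatorname{div}_z\theta(f_z)=-\int\nabla V^\top K_{f_z}\vartheta=2V(0)\,\theta(f_z)\cdot\vartheta+\mathcal O(1).\tag{21}
$$

**Information.** By Girsanov's theorem, the log-likelihood is quadratic in $z$. Its Fisher information matrix $\mathcal I(z)$ satisfies

$$
\operatorname{tr}\mathcal I(z)=\sum_{i=1}^N\mathbb E_{f_z}\int_0^T|\nabla V(X_t^i)|^2\,|g(X_t^i)^{-1}\vartheta|^2\,dt.
$$

Set $\mathcal J=N^{-1}\sum_i\mathbb E_{f_z}\int_0^T|\nabla V(X_t^i)|^2dt$. Since $|g(y)^{-1}\vartheta|^2\le1+C|y|$ and $|y||\nabla V|\le C$,

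$$
\operatorname{tr}\mathcal I(z)\le N(\mathcal J+C\mathcal J^{1/2}).
$$

On $\{|y|\le1/8\}$, the function $e^V$ equals $\log(1/\sigma)$ or $\sigma^{2-n}$, and is superharmonic. Hence $\operatorname{tr}\nabla^2V\le-|\nabla V|^2$ there. On the same set, $|y||\nabla^2V|\le C|\nabla V|$. Elsewhere the first two derivatives of $V$ are bounded. As $|a(y)-I|\le C|y|$, we obtain on all of $\mathbb R^n$

$$
\operatorname{tr}(a\nabla^2V)\le-|\nabla V|^2+C|\nabla V|+C.
$$

Apply Itô's formula to $V(X_t^i)$ and average over the episodes. Using $0\le V\le V(0)$, the bound $|eu|\le C|u|_R$ and Cauchy–Schwarz, we find

$$
\mathcal J\le2V(0)+C\{\mathcal J(1+\mathcal E_N)\}^{1/2}+C.
$$

This holds whatever the initial states are. Since $\mathcal E_N=o(V(0))$, we conclude that, uniformly in $z$,

$$
\operatorname{tr}\mathcal I(z)\le2NV(0)\{1+o(1)\}.\tag{22}
$$

**Conclusion.** Give $z$ the density $\varpi(z)\propto\prod_j\cos^2(\pi N^{1/2}z_j/2)$. It vanishes on the boundary of the cube, and $\int|\nabla\varpi|^2/\varpi\le CN$. The multivariate van Trees inequality [7] states that, for any estimator $\tilde\theta$,

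$$
\int\mathbb E_{f_z}|\tilde\theta-\theta(f_z)|^2\,\varpi(z)\,dz\ge\frac{\big\{\int\operatorname{div}_z\theta(f_z)\,\varpi(z)\,dz\big\}^2}{\int\operatorname{tr}\mathcal I(z)\,\varpi(z)\,dz+\int|\nabla\varpi|^2/\varpi}.
$$

By (21) and (22), the right side is at least $\{1-o(1)\}\,2V(0)|\theta(f_0)|^2/N$. Finally, $2V(0)\sim\Lambda_N$ if $n=2$, and $2V(0)\sim2\Lambda_N/(\beta+1)$ if $n\ge3$. ∎
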